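\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\iss}{\textsc{IndSelfSparring}\xspace}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Beta}{\mathrm{Beta}}

\title{Multi-dueling Bandits with Independent Arms:\\ A Short Regret Proof for SelfSparring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-dueling bandits problem, a learner plays several of $K$ arms per round and sees only how they compare. Sui, Zhuang, Burdick and Yue proposed \iss, in which Thompson Sampling plays against itself, and sketched a proof that it converges to the best arm with asymptotic regret $\mathcal O(K\ln(T)/\Delta)$. We give a short and complete proof that uses no bandit regret theorem. It rests on the fact that the net scores of the arms sum to zero. The bound holds almost surely for every learning rate. For independent duels and learning rates up to the default value $1$, it also holds in expectation at every horizon, up to an additive constant. We show that the bound in expectation fails if either condition is dropped.
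\end{abstract}

\section{Introduction}

When feedback comes from people, a comparison is often easier to obtain than a numerical reward. Dueling bandits \citep{yue2012} model learning from one comparison per round, and multi-dueling bandits allow several. The \iss algorithm of \citet{sui2017} keeps one Beta distribution per arm and draws every competitor by Thompson Sampling. Their main result (their Theorem~2) is that, under an assumption called Approximate Linearity, it converges to the best arm with asymptotic regret $\mathcal O(K\ln(T)/\Delta)$.

The difficulty is that an arm's record depends on the opponents it happened to meet. The original argument, presented as a sketch, passes through infinite exploration, uniqueness of a stable point, play against a fixed opponent, and play against a drifting opponent. It then imports the regret theorems of \citet{agrawal2012} and \citet{kaufmann2012}. Those theorems have long proofs of their own, and they assume i.i.d.\ rewards, which self-play does not supply.

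In this paper, we replace all of these steps with a counting argument. Every win is also a loss, so whenever one arm is far behind, another is far ahead, and the first is seldom drawn. An induction from the worst arm upward turns this into a bound, independent of $T$, on the duels in which both sides are suboptimal. Apart from those duels, a suboptimal arm meets only the best arm, and the regret bound follows in a few lines. Beyond textbook probability, we use only the sub-Gaussianity of the Beta distribution. The proof also yields a finite-time bound, although we do not make its additive constant explicit.

\section{Background}

\subsection{Dueling Bandits}

There are arms $1,\dots,K$. Arm $j$ beats arm $k$ with probability $P_{jk}=\frac12+\phi_{jk}$, where $\phi_{jk}=-\phi_{kj}$. As in \citet{sui2017}, the arms are totally ordered: $\phi_{jk}>0$ whenever $j<k$. We write
\[
\Delta_j=\phi_{1j},\qquad \Delta=\Delta_2,\qquad \delta=\min_{j<k}\phi_{jk}.
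\]
The order $K\ln(T)/\Delta$ is optimal for the regret in this problem \citep{yue2012}.

\iss descends from Sparring \citep{ailon2014}, in which two bandit algorithms face each other. Sparring has logarithmic regret when both players run Tsallis-INF \citep{zimmert2021,saha2022}. Thompson Sampling has been analyzed with one posterior per \emph{pair} of actions, both for dueling bandits \citep{wu2016} and for zero-sum games \citep{abe2026}. For multi-dueling, logarithmic bounds appear in \citet{du2020} and \citet{akash2026}. All of these results concern other algorithms. The survey of \citet{bengs2021} restates the guarantee for \iss, and we know of no proof of it besides the original sketch.

\subsection{Thompson Sampling}

Fix a learning rate $\eta>0$. For an arm with $W$ wins and $L$ losses, Thompson Sampling draws $\theta\sim\Beta(1+\eta W,1+\eta L)$. We call $D=W-L$ the \emph{score} and $n=W+L+2/\eta$ the \emph{size}, so that $\E\theta=\frac12+\frac{D}{2n}$. By Theorem~1 of \citet{marchal2017}, any $\theta\sim\Beta(\alpha,\beta)$ satisfies
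\begin{equation}\label{eq:subg}
\E e^{\lambda(\theta-\E\theta)}\le \exp\Big(\frac{\lambda^2}{8(\alpha+\beta+1)}\Big)\qquad\text{for all }\lambda\in\mathbb R.
\end{equation}
We need two facts about such draws. All proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:beta}
Let $\theta$ have score $D$ and size $n$.
(a) If $D\le-d\le0$ and $\theta'$ is an independent draw with score at least $d$, then $\P(\theta\ge\theta')\le e^{-\eta d^2/(2n)}$.
(b) There is $\kappa\in(0,\frac14]$, depending only on $\eta$, such that $\P(\theta\le\frac12)\ge2\kappa$ whenever $D\le\sqrt n$.
\end{lemma}

\subsection{Martingale Concentration}

A standard inequality \citep[cf.][]{freedman1973} lets us replace counts by sums of conditional means.

\begin{lemma}\label{lem:mart}
Let $\xi_t\in[0,M]$ be adapted, with conditional mean $x_t$ given the past, and let $0<\epsilon\le1$. For every $y\ge0$, with probability at least $1-2e^{-\epsilon y/M}$,
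\[
\Big|\sum_{s<t}(\xi_s-x_s)\Big|\le\epsilon\sum_{s<t}x_s+y\qquad\text{for all }t.
\]
\end{lemma}

\section{Multi-dueling Bandits}

In round $t$ the learner fills $m\ge2$ positions with arms $i_1(t),\dots,i_m(t)$, repetitions allowed. Its regret is
\[
R_T=\sum_{t=1}^T\sum_{l=1}^m\Delta_{i_l(t)}.
\]
It then observes duels between some pairs of distinct positions. Each observed duel gives one win and one loss. In a \emph{self-duel}, between two copies of one arm, that arm receives both.

\textbf{Feedback Mechanisms.}
Suppose that, given the past, the positions are filled independently from a distribution $p(t)$. We require only that the conditional expected number of wins of $j$ over $k$ in round $t$ be
\begin{equation}\label{eq:feedback}
\nu_{jk}(t)\,p_j(t)p_k(t)\,P_{jk},\qquad\text{where }\nu_{jk}(t)=\nu_{kj}(t)\in[\nu,m^2]
\end{equation}
is determined by the past and $\nu>0$ is a constant. This covers both kinds of feedback that \citet{sui2017} discuss.
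\begin{itemize}
\item \emph{Independent duels.} A nonempty set $E_t$ of pairs of positions is fixed before the arms are drawn, and these duels are decided independently. Here $\nu_{jk}(t)=2|E_t|$. Thus $\nu=2$ for a single pair and $\nu=m(m-1)$ for all pairs.
\item \emph{Winner only.} One position is seen to beat all the others. The source gives no law for the winner, so we use the one that extends its logit preferences. Arms have weights $\omega_j>0$, with $P_{jk}=\omega_j/(\omega_j+\omega_k)$, and a position wins with probability proportional to its weight. Here $\nu_{jk}(t)=m(m-1)\,\E\frac{\omega_j+\omega_k}{\omega_j+\omega_k+\Omega}$, where $\Omega$ is the total weight of $m-2$ draws from $p(t)$. We may take $\nu=2(m-1)\omega_K/\omega_1$.
\end{itemize}

\textbf{Approximate Linearity.}
This is the assumption that $\phi_{ik}-\phi_{jk}\ge\gamma\phi_{ij}$ for all $i<j<k$, with a constant $\gamma$ that we may take in $(0,1]$. We use only its consequence $\Delta_k\ge\gamma\Delta$ for $k\ge2$, which comes from $(i,j)=(1,2)$.

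\section{Algorithm \& Results}

Algorithm~\ref{alg} restates \iss. Let $p_j(t)>0$ be the conditional probability that a given position receives arm $j$ in round $t$. Let $D_j(t)$ and $n_j(t)$ be the score and size of arm $j$ when that round begins. We omit $t$ when it is clear. At all times,
\begin{equation}\label{eq:zero}
D_1+\dots+D_K=0.
\end{equation}
We write $x\lesssim y$ for $x\le Cy$. Constants $C,C'$ are deterministic and depend only on $K,m,\eta,\nu,\phi$.

\begin{algorithm}[t]
\caption{\iss \citep{sui2017}}\label{alg}
\begin{algorithmic}[1]
\STATE Start with $W_j=L_j=0$ for every arm $j$.
\FOR{$t=1,2,\dots$}
\FOR{$l=1,\dots,m$}
\STATE Draw fresh independent $\theta_j\sim\Beta(1+\eta W_j,1+\eta L_j)$, and set $i_l(t)=\arg\max_j\theta_j$.
\ENDFOR
\STATE For each observed duel, add $1$ to $W$ of the winning arm and $1$ to $L$ of the losing arm.
\ENDFOR
\end{algorithmic}
\end{algorithm}

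\subsection{Counting Duels}

We measure how often arms $j$ and $k$ have met by $a_{jk}(t)=\sum_{s<t}\nu_{jk}(s)p_j(s)p_k(s)$, and put
\[
a_j=\sum_k a_{jk},\qquad b_j=\sum_{k>j}a_{jk},\qquad c_j=\sum_{k\ne j}a_{jk}.
\]
These track \emph{all} duels of $j$, its duels with arms \emph{below} it, and its \emph{cross} duels with any other arm. All three are nondecreasing. A round adds between $\nu p_j$ and $m^2p_j$ to $a_j$, and at least $\nu p_j(1-p_j)$ to $c_j$. Since the increments are at most $m^2$,
\begin{equation}\label{eq:budget}
\text{the rounds that begin with $a_j\le x$ add at most $x+m^2$ to $a_j$, and likewise for $c_j$.}
\end{equation}

Apply Lemma~\ref{lem:mart} with $\epsilon=\delta/10$ to the wins of $j$ over $k$, whose conditional means sum to $P_{jk}a_{jk}$. Adding and subtracting the resulting bounds gives one random variable $X\ge1$, with all moments finite, such that in every round each arm $j$ has had at most $2c_j+X$ cross duels and
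\begin{equation}\label{eq:conc}
|n_j-a_j|\le\epsilon a_j+X,\qquad \Big|D_j-2\sum_k\phi_{jk}a_{jk}\Big|\le\epsilon c_j+X.
\end{equation}
Since $\delta\le\phi_{jk}\le\frac12$ for $j<k$, it follows that
\begin{equation}\label{eq:drift}
D_1\ge\delta c_1-X,\qquad D_j\le2b_j+X-\delta c_j.
\end{equation}

A second random variable records how unlucky the best arm ever gets. Let $q(t)$ be the conditional probability that $\theta_1>\frac12$ in round $t$, and let $Z=\sup_t1/q(t)$. The idea of controlling such a reciprocal probability, and of using it to bound $p_1$ from below, is due to \citet{agrawal2012,agrawal2013}.

\begin{lemma}\label{lem:Z}
If $D_1\ge0$ then $q\ge\frac12$. Almost surely $Z<\infty$. For independent duels and $\eta\le1$, there is $r>1$ with $\E Z^r<\infty$.
\end{lemma}

\subsection{Convergence \& Regret}

We now argue along a single run, in terms of
\[
Y=3X\sqrt Z\qquad\text{and}\qquad V=Y^2(\ln Y)^{2K}.
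\]
The main step says that an arm can remain likely after many duels only if it has often met weaker arms.

\begin{lemma}\label{lem:key}
For $j\ge2$, every round satisfies $\sqrt{a_j}+c_j\lesssim(Y+b_j)\ln(e/p_j)$.
\end{lemma}

The worst arm has $b_K=0$, so it soon becomes unlikely. That leaves arm $K-1$ with few weaker opponents, and so on up the order.

\begin{lemma}\label{lem:ind}
For $j\ge2$ and $u\ge Y$, every round with $p_j\ge1/u$ satisfies $\sqrt{a_j}+c_j\lesssim Y(\ln u)^{K-j+1}$.
\end{lemma}

Summing over dyadic ranges of $p_j$ gives convergence in a quantitative form.

\begin{theorem}\label{thm:conv}
For every $j\ge2$, $\sum_{t=1}^\infty p_j(t)^2\lesssim V$. Hence $p_1(t)\to1$ almost surely, and $\P(i_l(t)=1)\to1$ for every position $l$.
\end{theorem}

In particular, $a_{jk}\lesssim V$ at all times for any suboptimal $j$ and $k$. One more use of Lemma~\ref{lem:beta}(a) then gives the main theorem.

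\begin{theorem}\label{thm:main}
Assume Approximate Linearity, and let
\[
A=\frac{m}{\nu\eta}\sum_{j\ge2}\frac1{\Delta_j}\ \le\ \frac{m}{\nu\eta\gamma}\cdot\frac K\Delta .
\]
(a) For every $\eta>0$ and every feedback mechanism satisfying \eqref{eq:feedback}, \iss converges to the best arm and $\limsup_{T\to\infty}R_T/\ln T\le A$ almost surely.

\noindent(b) For independent duels and $\eta\le1$, also $\E R_T\le A\ln T+C$ for all $T\ge1$.
\end{theorem}

The statement in \citet{sui2017} does not specify a mode of convergence or restrict $\eta$, and their outline refers to expected regret. In expectation, neither condition in (b) can be dropped.

\begin{proposition}\label{prop}
Take two arms with weights $\omega>1$ and $1$, and winner-only feedback. Let $\rho=\frac{m-1}{m-1+\omega}$. Then $\E R_T\gtrsim T^{1+(\log_2\rho)/\eta}$.
\end{proposition}

The exponent is positive when $2^\eta\rho>1$. With $\omega$ close to $1$, this happens for any $\eta>1$ when $m=2$, where the feedback is one ordinary duel. It also happens for $\eta=1$ when $m\ge3$. The cause is a rare run of early losses for the best arm. \citet{honda2014} found a similar effect for Gaussian Thompson Sampling with certain priors.

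\section{Conclusions}

We proved the regret guarantee of \iss from the zero-sum identity \eqref{eq:zero} and an induction along the order of the arms. Approximate Linearity served only to express the bound in terms of $\Delta$. Our additive constant depends on the smallest gap $\delta$ and may grow quickly with $K$, and it would be useful to know its true size. The induction needs a strict total order, so it does not cover ties or a Condorcet winner alone. It also says nothing about the kernelized algorithm, for which \citet{sui2017} conjecture a regret bound.

\begin{small}
\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman1973} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1, 1973.
\end{thebibliography}

\end{small}

\appendix
\section{Proofs}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:beta}}]
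(a) Let $n'$ be the size of $\theta'$, and let $\sigma=1/n+1/n'$. The difference $\theta'-\theta$ has mean at least $d\sigma/2$. By \eqref{eq:subg} it is sub-Gaussian with variance proxy $\sigma/(4\eta)$. So $\P(\theta'-\theta\le0)\le e^{-\eta d^2\sigma/2}\le e^{-\eta d^2/(2n)}$.

(b) Write $\theta=\Gamma/(\Gamma+\Gamma')$, with independent Gamma variables of shapes $1+\eta W$ and $1+\eta L$. Then $\theta\le\frac12$ exactly when $\Gamma-\Gamma'\le0$. This difference has variance $\eta n$ and mean $\eta D\le\eta\sqrt n$. By the central limit theorem, $\liminf\P(\theta\le\frac12)\ge\Phi(-\sqrt\eta)>0$ along any sequence of such pairs $(W,L)$ with $n\to\infty$, where $\Phi$ is the standard normal distribution function. Only finitely many pairs have $n$ below a given bound, and each gives a positive probability.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mart}}]
Rescale so that $M=1$, and let $\lambda=\pm\epsilon$. By convexity, the conditional mean of $e^{\lambda\xi_s}$ is at most $1+(e^\lambda-1)x_s\le e^{(\lambda+\epsilon^2)x_s}$. So $\exp\sum_{s<t}\big(\lambda(\xi_s-x_s)-\epsilon^2x_s\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^{\epsilon y}$ with probability at most $e^{-\epsilon y}$.
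\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:Z}}]
Suppose that arm $1$ has won $w$ of its $N$ cross duels and has had $s$ self-duels. The density of $\theta_1$ is proportional to $g^\eta h$, where $g(x)=(2x)^w(2-2x)^{N-w}$ and $h$ is the symmetric density of $\Beta(1+\eta s,1+\eta s)$. If $D_1=2w-N\ge0$, then $g(x)\ge g(1-x)$ for $x\ge\frac12$, so $q\ge\frac12$.

Now let $w<N/2$, and put $G=\max g=g(w/N)\in[1,2^N]$. On $I=[\frac12,\frac12+\frac1{4N}]$ we have $g\ge(1-\frac1{2N})^N\ge\frac12$. Also $\int_Ih\ge\frac1{4N}$, because on $[\frac12,1]$ the function $h$ is nonincreasing with average $1$. Therefore
\[
\frac1q\le\frac{\int_0^1g^\eta h}{\int_Ig^\eta h}\le4N(2G)^\eta .
\]
By \eqref{eq:drift}, $D_1<0$ forces $c_1<X/\delta$, so $N\le2c_1+X\lesssim X$. Hence $Z<\infty$.

With independent duels, reveal the cross duels of arm $1$ one at a time. Each is won with conditional probability at least $\mu=(1+\delta)/2$. By the Chernoff bound, the probability that there are at least $N$ of them and that the first $N$ contain exactly $w<N/2$ wins is at most
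\[
e^{-N\,\mathrm{kl}(w/N,\mu)}=g(\mu)/G\le(1-\delta^2)^{N/2}/G,
\]
where $\mathrm{kl}$ is the Bernoulli relative entropy. For $\eta\le1$, summing over $(N,w)$ and using $G\le2^N$ gives
\[
\E Z^r\le2^r+\sum_{N\ge1}N\,(8N)^r\,2^{(r-1)N}(1-\delta^2)^{N/2}.
\]
This is finite when $r>1$ is close enough to $1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:key}}]
Fix a round $t$, and let $B=Y+b_j(t)$. We first show that
\begin{equation}\label{eq:self}
a_j(t)\lesssim B^2+c_j(t).
\end{equation}
Every earlier round is of one of three kinds.
\begin{itemize}
\item \emph{$p_j\le1-\kappa$.} The increment of $a_j$ is at most a constant times that of $c_j$. These rounds add $\lesssim c_j(t)$ to $a_j$.
\item \emph{$D_j>\sqrt{n_j}$.} By \eqref{eq:drift}, $D_j\le2B$. So $n_j\le4B^2$, and $a_j\lesssim B^2$ by \eqref{eq:conc}. By \eqref{eq:budget}, these rounds add $\lesssim B^2$.
\item \emph{Neither.} Then $p_j>1-\kappa$, and $\theta_j\le\frac12$ has probability at least $2\kappa$ by Lemma~\ref{lem:beta}(b). Arm $j$ is not chosen when $\theta_j\le\frac12<\theta_1$, so $2\kappa q\le1-p_j<\kappa$. Thus $q<\frac12$, which gives $D_1<0$ and $c_1<X/\delta$.

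On the other hand, with probability at least $\kappa$ the draw $\theta_j$ is both the largest and at most $\frac12$. In that case $\max_{k\ge2}\theta_k\le\frac12$, an event independent of $\theta_1$. So $p_1\ge\kappa q\ge\kappa/Z$, and the round adds at least $\nu p_1p_j\gtrsim1/Z$ to $c_1$. By \eqref{eq:budget} there are $\lesssim XZ\le B^2$ such rounds, and each adds at most $m^2$ to $a_j$.
\end{itemize}
This proves \eqref{eq:self}.

Now work in round $t$, and let $\ell=\ln(e/p_j)\ge1$. If $D_j<0$, then by \eqref{eq:zero} some other arm has score at least $d=-D_j/K$, and Lemma~\ref{lem:beta}(a) gives $p_j\le e^{-\eta d^2/(2n_j)}$. So $-D_j\lesssim\sqrt{n_j\ell}$, whatever the sign of $D_j$. By \eqref{eq:conc} and \eqref{eq:self}, $n_j\lesssim B^2+c_j$. Hence \eqref{eq:drift} gives
\[
\delta c_j\le2B-D_j\lesssim B\sqrt\ell+\sqrt{c_j\ell}.
\]
It follows that $c_j\lesssim B\sqrt\ell+\ell\lesssim B\ell$. Then $\sqrt{a_j}\lesssim B\ell$ by \eqref{eq:self}.
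\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ind}}]
We use downward induction on $j$. Fix a round $t$ with $p_j(t)\ge1/u$. Put $v=\sqrt{a_j(t)}+c_j(t)$ and $U=(u+v)^2$. For each $k>j$, split the earlier rounds in two.
\begin{itemize}
\item Those with $p_k<1/U$ add $\lesssim a_j(t)/U\le1$ to $a_{jk}$.
\item Those with $p_k\ge1/U$ begin with $c_k\lesssim Y(\ln U)^{K-j}$, by the induction hypothesis. By \eqref{eq:budget} they add $\lesssim Y(\ln U)^{K-j}$ to $c_k$, and no more than that to $a_{jk}$.
\end{itemize}
So $b_j(t)\lesssim Y(\ln U)^{K-j}$. This also holds in the base case $j=K$, where $b_K=0$. Lemma~\ref{lem:key} now gives
\[
v\lesssim Y\big(\ln(u+v)\big)^{K-j+1}.
\]
The right side is $\lesssim u\sqrt{u+v}$, so $u+v\lesssim u^2$. As $u\ge3$, we get $\ln(u+v)\lesssim\ln u$. Substituting this into the display completes the induction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:conv}}]
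For $i\ge1$, consider the rounds with $2^{-i}<p_j\le2^{1-i}$. By Lemma~\ref{lem:ind} with $u=2^iY$, they begin with $a_j\lesssim i^{2K}V$. By \eqref{eq:budget}, their values of $p_j$ sum to $\lesssim i^{2K}V$. Therefore
\[
\sum_tp_j(t)^2\lesssim\sum_{i\ge1}2^{-i}i^{2K}V\lesssim V.
\]
Almost surely $V<\infty$, and so $p_1(t)\to1$. By bounded convergence, $\P(i_l(t)=1)=\E p_1(t)\to1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix $j\ge2$. By Theorem~\ref{thm:conv} and Cauchy--Schwarz, $a_{jk}\lesssim V$ for all $k\ge2$. Hence $a_{1j}\ge a_j-CV$. Since $\epsilon=\delta/10$ and $X\le V$, \eqref{eq:conc} gives
\[
D_1\ge1.9\Delta_ja_j-CV,\qquad D_j\le-1.9\Delta_ja_j+CV,\qquad n_j\le1.05a_j+V.
\]
So once $a_j\ge C'V$, Lemma~\ref{lem:beta}(a) applies to arms $j$ and $1$ with $d=1.8\Delta_ja_j$ and $n_j\le1.5a_j$. It gives
\[
p_j\le\exp(-\eta\Delta_j^2a_j).
\]
Let $x=C'V+\ln T/(\eta\Delta_j^2)$. By \eqref{eq:budget}, the values of $p_j$ over rounds that begin with $a_j\le x$ sum to at most $(x+m^2)/\nu$. Every other round has $p_j\le1/T$. Consequently
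\[
\bar R_T:=m\sum_{t\le T}\sum_{j\ge2}\Delta_jp_j(t)\le A\ln T+CV\qquad\text{for all }T\ge1.
\]
Here $\bar R_T$ is the sum of the conditional means of the increments of $R_T$.

(a) Convergence is Theorem~\ref{thm:conv}. By Lemma~\ref{lem:mart}, for each rational $\epsilon'\in(0,1]$ we have $\sup_T\big(R_T-(1+\epsilon')\bar R_T\big)<\infty$ almost surely. So $\limsup_T R_T/\ln T\le(1+\epsilon')A$. Let $\epsilon'\to0$.

(b) We have $\E R_T=\E\bar R_T\le A\ln T+C\,\E V$. Take $r$ from Lemma~\ref{lem:Z} and $1<r'<r$. Then $V\lesssim(X^2Z)^{r'}$. This is integrable by H\"older's inequality, because $X$ has all moments.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop}}]
Arm $1$ \emph{appears} in a round if it fills some position. Call the appearance \emph{poor} if it fills exactly one position and does not win. Suppose that there have been $i$ appearances, all poor, and let $u=\eta i$. Then $\P(\theta_1>x)=(1-x)^{1+u}$, and $\theta_2$ has density proportional to $x^uh(x)$ with $h$ symmetric about $\frac12$. Symmetrizing both integrals below, and applying the AM--GM inequality in the denominator,
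\[
p_1=\frac{\int(1-x)^{1+u}x^uh}{\int x^uh}\le\frac{\frac12\int(x(1-x))^uh}{\int(x(1-x))^{u/2}h}\le2^{-1-\eta i}.
\]
Given the past and that arm $1$ appears, the appearance is poor with probability at least $\rho(1-p_1)^{m-1}$. Also $\prod_{i\ge0}(1-2^{-1-\eta i})^{m-1}>0$. So with probability $\gtrsim\rho^N$, each of the first $N$ appearances is poor if it occurs.

Take $N=\lceil\log_2(mT)/\eta\rceil$. After $N$ poor appearances, the chance of another appearance within $T$ rounds is at most $mT2^{-1-\eta N}\le\frac12$. So with probability $\gtrsim\rho^N\gtrsim T^{(\log_2\rho)/\eta}$, every appearance up to round $T$ is poor. On that event arm $2$ is played in every round, and $R_T\ge\Delta T$.
\end{proof}

\end{document}
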